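# On spectral norm, influences, and learning monotone functions without queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a monotone boolean function has Fourier spectral norm at most $s$, or is pointwise within $1/3$ of a real function of that norm. We prove that its average sensitivity is $O(\log s)$, and that under the uniform distribution it is $\epsilon$-close to a decision tree of depth $\mathrm{polylog}(s/\epsilon)$. We then show that it can be learned to constant accuracy from uniform random examples in time $s^{O(\log\log s)}\cdot\mathrm{poly}(n)$. So for monotone targets and constant accuracy, the membership queries of the Kushilevitz–Mansour algorithm can be dropped at the cost of a $\log\log s$ factor in the exponent. The last two results use Turturean's recent proof of the Aaronson–Ambainis conjecture.

## 1 Spectral norm

Throughout, $f\colon\{-1,1\}^n\to\{-1,1\}$ is a boolean function, $s\ge 2$, and $0<\epsilon,\delta\le 1/2$. Logarithms are to base 2, and all implied constants are absolute.

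**Fourier notions:** The cube carries the uniform distribution. We identify each $g\colon\{-1,1\}^n\to\mathbb R$ with the multilinear polynomial $\sum_S\hat g(S)\chi_S$. Thus for $t\in[-1,1]$, the value $g(t,\dots,t)$ is the mean of $g$ on independent bits of expectation $t$. Write
$$\partial_i g(x)=\tfrac12\big(g(x^{i\to1})-g(x^{i\to-1})\big).$$
If $g$ is monotone then $\mathbf E|\partial_i g|=\hat g(i)$. The *influence* of $i$ on $f$ is $\mathrm{Inf}_i(f)=\mathbf E|\partial_i f|$, and the *average sensitivity* of $f$ is $\mathrm I(f)=\sum_i\mathrm{Inf}_i(f)=\sum_S|S|\hat f(S)^2$. We let $\mu(f)$ be the probability of the less likely value of $f$. The Poincaré inequality gives $\mu(f)\le\mathrm I(f)$. For $0\le\rho\le1$, the noise operator $T_\rho g=\sum_S\rho^{|S|}\hat g(S)\chi_S$ preserves monotonicity and does not increase $\|g\|_\infty$.

**Spectral norm:** The *spectral norm* of $g$ is $\|\hat g\|_1=\sum_S|\hat g(S)|$. It is submultiplicative, and fixing variables cannot increase it. We say that $f$ has *approximate spectral norm at most $s$* if $\|f-g\|_\infty\le1/3$ for some $g$ with $\|\hat g\|_1\le s$. This covers decision trees with $s$ leaves, even trees that query parities. It also covers randomized such trees with error at most $1/6$, and all boolean functions of degree at most $\log s$.

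Kushilevitz and Mansour [KM93] used membership queries to learn any boolean function in time polynomial in its spectral norm, with decision trees as the main application. O'Donnell and Servedio [OS04] showed that a monotone function with a size-$s$ decision tree has $\mathrm I(f)\le\sqrt{\log s}$. They deduced that random examples suffice to learn it to constant accuracy in polynomial time. Our goal is to remove the queries for all monotone functions of small spectral norm, where there is no tree to start from.

We will need the usual error reduction. Let $g$ witness that $f$ has approximate spectral norm at most $s$. For odd $m$, put $g_m=\mathsf{Maj}_m(\tfrac34g,\dots,\tfrac34g)$. Since $\frac12\le\frac34fg\le1$, Hoeffding's inequality and submultiplicativity give
$$\|g_m\|_\infty\le1,\qquad\|f-g_m\|_\infty\le2e^{-m/8},\qquad\|\hat g_m\|_1\le(2s)^m\le s^{2m}.\tag{1}$$

**Proposition 1** *Let $u\colon\{-1,1\}^n\to\mathbb R$ satisfy $\|u\|_\infty\le b$ and $\|\hat u\|_1\le A$, where $A\ge2b>0$. Then*
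$$\Big|\sum_{i=1}^n\hat u(i)\Big|\le4b\,\lceil\log(A/b)\rceil.$$

**Proof:** Write $u(t,\dots,t)=\sum_jc_jt^j$. This polynomial is bounded by $b$ on $[-1,1]$, and it has $\sum_j|c_j|\le A$ and $c_1=\sum_i\hat u(i)$. Delete the terms of degree greater than $D=\lceil\log(A/b)\rceil$. On $[-\frac12,\frac12]$ this changes the value by at most $A2^{-D}\le b$. What remains has degree at most $D$ and is bounded by $2b$ on that interval. By Bernstein's inequality, its derivative at $0$ has magnitude at most $4bD$. □

**Theorem 1** *Let $f$ have approximate spectral norm at most $s$.*

1. *$\sum_{i=1}^n\hat f(i)=O(\log s)$. In particular, if $f$ is monotone then $\mathrm I(f)=O(\log s)$.*
2. *If $f$ is monotone and $\mu=\mu(f)>0$, then $\mathrm I(f)=O(\mu\log^4(s/\mu))$.*

**Proof:** Apply Proposition 1 to $g_{j+2}-g_j$, with $b=4e^{-j/8}$ and $A=2s^{2j+4}$. Its linear coefficients have a sum of magnitude $O(je^{-j/8}\log s)$. Since $g_j\to f$, summing over odd $j\ge m$ gives
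$$\Big|\sum_i\hat f(i)-\sum_i\hat g_m(i)\Big|=O(me^{-m/8}\log s).\tag{2}$$
For the first part, take $m=1$ and apply Proposition 1 to $g_1$.

For the second part we may assume $\Pr[f=1]=\mu$, replacing $f(x)$ by $-f(-x)$ if necessary. By monotonicity, $0\le f(t,\dots,t)+1\le2\mu$ for $-1\le t\le0$. Choose an odd $m=O(\log(s/\mu))$ for which both $2e^{-m/8}$ and the bound in (2) are at most $\mu$. Then choose $D=O(\log^2(s/\mu))$ with $s^{2m}2^{-D}\le\mu$.

The truncation of $g_m(t,\dots,t)+1$ to degree $D$ is bounded by $4\mu$ on $[-\frac12,0]$. By Markov's inequality for polynomials, its derivative at $0$ is at most $16D^2\mu$. This derivative is $\sum_i\hat g_m(i)$, so (2) gives $\mathrm I(f)\le(16D^2+1)\mu$. □

**Remarks:**

1. Discarding damped high-degree terms and then applying an inequality for polynomials is a familiar device; see Razborov [Raz03]. Proposition 1 may well be folklore. Shi [Shi00] bounded average sensitivity by a constant times the approximate degree.

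2. For general boolean $f$, the bound in part 1 cannot be improved to $O(\sqrt{\log s})$. Functions of degree $d$ have spectral norm at most $2^d$, and $\sum_i\hat f(i)/\sqrt d$ can be arbitrarily large [OAI26]. For parity decision trees of depth $d$, the bound $O(\sqrt d)$ does hold [BTW15].

3. It is conjectured in [OS04] that $\mathsf{Maj}_d$ maximizes $\sum_i\hat f(i)$ among decision trees of its own size. This fails for $d=19$. If each leaf is labeled by the majority of the bits on its path, then $\sum_i\hat f(i)$ is the expected absolute sum of those bits [OS04, Proposition 1]. This equals the total of $2^{-\mathrm{depth}(v)}$ over the internal nodes $v$ at which the bits are tied. In a minimal tree for $\mathsf{Maj}_{19}$, make the node reached by nine initial $1$'s into a leaf. This saves ten leaves and loses $2^{-18}$. Now extend five remaining leaves of depth 19 by one new query, followed by a second if there is a tie. This costs ten leaves and gains $5\cdot2^{-20}$.

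## 2 Decision trees

Small average sensitivity alone does not yield a shallow decision tree, as the tribes function shows. We also need an influential variable in every restriction. For decision trees this is supplied by [OSSS05]. We use the following form of the Aaronson–Ambainis conjecture [AA14], proved by Turturean [Tur26, Theorems 1.3, 6.8 and 7.6].

**Theorem 2** *Let $p\colon\{-1,1\}^n\to[-1,1]$ have degree at most $D$, where $D\ge1$, and let $C_0=3\pi^4$. Then*
$$\mathbf E[\max(p,0)^3]\cdot\Pr[p\le0]\le C_0D^4\max_i\mathbf E|\partial_ip|\tag{3}$$
*and*
$$\mathbf{Var}[p]^{3/2}\le4C_0D^4\max_i\mathbf E|\partial_ip|.\tag{4}$$

A function of small spectral norm may have very high degree. After noise is applied, however, it is close at *every* point to a bounded polynomial of low degree. Such an approximation remains valid under all restrictions.

**Proposition 2** *Let $f$ have approximate spectral norm at most $s$. Let $\rho=e^{-\Delta}$ with $\Delta>0$, and let $0<\beta\le1/2$. There is a $p\colon\{-1,1\}^n\to[-1,1]$ of degree $O(1+\Delta^{-1}\log s\,\log(1/\beta))$ such that $\|T_\rho f-p\|_\infty\le\beta$.*

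**Proof:** By (1), there is an odd $m=O(\log(1/\beta))$ with $\|f-g_m\|_\infty\le\beta/4$. Let $D$ be the least integer with $s^{2m}e^{-\Delta D}\le\beta/4$, and let $p_0$ be the part of $T_\rho g_m$ of degree at most $D$. Then $\|T_\rho g_m-p_0\|_\infty\le\beta/4$, so $p=p_0/(1+\beta/4)$ has the required properties. □

**Theorem 3** *Let $f$ be monotone with approximate spectral norm at most $s$. Then some decision tree of depth $(\log(s/\epsilon))^{O(1)}$ agrees with $f$ on at least a $1-\epsilon$ fraction of the inputs. Such a tree is obtained by repeatedly querying the most influential variable.*

**Proof:** Let $\ell=\log(2s/\epsilon)$. We claim that there is a $\gamma=\Omega(\ell^{-28})$ such that every monotone $f$ with approximate spectral norm at most $s$ and $\mu=\mu(f)\ge\epsilon/2$ satisfies
$$\max_i\mathrm{Inf}_i(f)\ge\gamma\,\mathrm I(f).\tag{5}$$

As before, assume $\Pr[f=1]=\mu$. By Theorem 1 we have $\mathrm I(f)\le K\mu$ for some $K=O(\ell^4)$. Put $\Delta=1/(8K)$, $\rho=e^{-\Delta}$ and $g=T_\rho f$. Then
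$$\mathbf E|f-g|=1-\mathbf E[fg]=\sum_S(1-e^{-\Delta|S|})\hat f(S)^2\le\Delta\,\mathrm I(f)\le\mu/8.$$
Take $p$ from Proposition 2 with $\beta=2^{-B\ell}$, where $B$ is a constant. Its degree is at most $D=O(B\ell^6)$. Since $\mu\ge2^{-\ell}$, a sufficiently large $B$ ensures that $\beta\le\mu/(128C_0D^4)$.

In particular $\mathbf E|f-p|\le\mu/4$. It follows that $\Pr[p\le0]\ge1/4$ and $\Pr[p\ge1/2]\ge\mu/2$, so the left side of (3) is at least $\mu/64$. Hence for some $i$,
$$\mathrm{Inf}_i(f)\ge\mathbf E|\partial_ig|\ge\mathbf E|\partial_ip|-\beta\ge\frac{\mu}{128C_0D^4}\ge\frac{\mathrm I(f)}{128C_0D^4K}.$$
This proves (5).

Now grow the tree, writing $f_v$ for the restriction of $f$ at a node $v$. Stop at $v$ if $\mu(f_v)<\epsilon/2$, and otherwise query the most influential variable of $f_v$. Each $f_v$ is monotone with approximate spectral norm at most $s$, so (5) applies at every internal node.

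Querying $i$ at $v$ lowers the average sensitivity by $\mathrm{Inf}_i(f_v)$ on average over the two children. Let $\Phi_t$ be the sum of $2^{-t}\,\mathrm I(f_v)$ over the nodes at depth $t$. Then $\Phi_{t+1}\le(1-\gamma)\Phi_t$, and $\Phi_0=O(\log s)$. So $\Phi_t\le\epsilon/2$ for some $t=O(\ell/\gamma)$. Cut the tree at this depth and label each leaf $v$ by the more likely value of $f_v$. Since $\mu(f_v)\le\mathrm I(f_v)$, the error is at most $\epsilon/2+\Phi_t\le\epsilon$. □

**Remarks:**

1. Monotonicity is needed, since parity has spectral norm 1. General functions of spectral norm $s$ are approximated by *parity* decision trees whose depth is polynomial in $s$ and $\log(1/\epsilon)$ [STV17].

2. Some error is also needed. The carry bit in the addition of two $m$-bit numbers is monotone, and its indicator is
$$\sum_{j=1}^m\frac{(1+x_j)(1+y_j)}4\prod_{l<j}\frac{1-x_ly_l}2.$$
So it has spectral norm $O(m)$. But it has $2^m-1$ minterms, and any decision tree computing it exactly has at least that many leaves.

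## 3 Learning monotone functions of small spectral norm

The algorithm of [OS04] rests on Friedgut's theorem [Fri98] and takes time exponential in $\mathrm I(f)^2$. Combined with Theorem 1, it would take time $s^{O(\log s)}\cdot\mathrm{poly}(n)$ for constant $\epsilon$. Blanc, Lange, Qiao and Tan [BLQT22] learn monotone functions close to a decision tree in time almost polynomial in the size of that tree. For the tree of Theorem 3 this is again quasipolynomial in $s$. Our main result brings the exponent down to $\log\log s$.

**Theorem 4** *Given $s$, the class of monotone functions of approximate spectral norm at most $s$ can be learned from uniform random examples to error $\epsilon$, with confidence $1-\delta$, in time*
$$\min\Big\{s^{O(\epsilon^{-1}\log(\epsilon^{-1}\log s))},\ 2^{(\log(s/\epsilon))^{O(1)}}\Big\}\cdot\mathrm{poly}(n,\log(1/\delta)).$$
*For constant $\epsilon$ and $\delta$, this is $s^{O(\log\log s)}\cdot\mathrm{poly}(n)$.*

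By Theorem 1 and Markov's inequality, $\sum_{|S|>k}\hat f(S)^2\le\epsilon/2$ for some $k=O(\epsilon^{-1}\log s)$. By Theorem 3, applied with error $\epsilon/8$, the same holds for some $k=(\log(s/\epsilon))^{O(1)}$. Theorem 4 therefore follows from the next statement, which replaces the $n^k$ of the low-degree algorithm [LMN93] by a quantity independent of $n$.

**Theorem 5** *Let $f$ be monotone with approximate spectral norm at most $s$, and suppose that $\sum_{|S|>k}\hat f(S)^2\le\epsilon/2$ for an integer $k\ge1$. Given $s$ and $k$, one can learn $f$ from uniform random examples to error $\epsilon$, with confidence $1-\delta$, in time*
$$(k\epsilon^{-1}\log s)^{O(k)}\cdot\mathrm{poly}(n,\log(1/\delta)).$$

The algorithm follows random paths in a greedy decision tree for a noisy version $g$ of $f$. These paths can be far too long for any example to be consistent with them, so we compute the influences along a path from the low-degree coefficients of $f$. The noise is also so strong that $g$ need not resemble $f$. It is enough that each coefficient of degree at most $k$ shrinks by only a polynomial factor, because we use the tree solely to locate coefficients.

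**Proof:** Let $a$ be a sufficiently large integer constant, and set
$$M=\lceil2k\epsilon^{-1}\log s\rceil\ge4,\qquad\rho=M^{-1/k},\qquad\tau=M^{-a},\qquad N=\tau^{-3},$$
$$\theta=M^{-5}(N+1)^{-k},\qquad R=\Big\lceil\theta^{-1}\ln\frac{2(N+1)^k}{\theta\delta}\Big\rceil.$$
Let $g=T_\rho f$, and let $q$ be the part of $g$ of degree at most $ak$. Then $g$ is monotone, and
$$\|g-q\|_2\le\rho^{ak}=\tau.\tag{6}$$
Suppose a node $v$ of a decision tree fixes the variables in $J$ according to $x$. For $i\notin J$, the restriction $q_v$ has linear coefficient
$$\widehat{q_v}(i)=\sum_{S\subseteq J,\ |S|<ak}\rho^{|S|+1}\hat f(S\cup\{i\})\chi_S(x).\tag{7}$$
When $|J|\le N$, this sum has at most $(N+1)^{ak}$ terms.

The algorithm has three steps.

1. Draw one set of examples, large enough that with probability at least $1-\delta/2$ every empirical coefficient $\tilde f(S)$ with $|S|\le ak$ is within
$$\alpha=\min\Big\{\tau(N+1)^{-ak},\ \big(\epsilon/(4R(N+1)^k)\big)^{1/2}\Big\}$$
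of $\hat f(S)$. By Hoeffding's inequality and a union bound, $O(\alpha^{-2}(k\log(n+1)+\log(1/\delta)))$ examples suffice. An empirical coefficient is computed only when it is needed.

2. Define a decision tree $\mathcal T$ as follows. At a node $v$ of depth less than $N$, evaluate (7) for each free variable, with $\tilde f$ in place of $\hat f$. Query the first variable whose estimate is at least $2\tau$. If there is none, or if $v$ has depth $N$, then $v$ is a leaf. Without building all of $\mathcal T$, follow $R$ independent random paths in it. Let $\mathcal L$ consist of the sets of at most $k$ variables that are queried together on one of these paths.

3. Output the sign of $h=\sum_{S\in\mathcal L}\tilde f(S)\chi_S$.

The running time is $M^{O(k)}\cdot\mathrm{poly}(n,\log(1/\delta))$, as claimed. Fix a sample for which Step 1 succeeds. Every estimate of (7) is then accurate to within $\tau$. Consequently $\widehat{q_v}(i)\ge\tau$ whenever $v$ queries $i$, and $\widehat{q_v}(i)\le3\tau$ for every free $i$ whenever $v$ is a leaf of depth less than $N$.

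Let $v$ be the leaf reached by a uniformly random input. We first show that
$$\mathop{\mathbf E}_v\big[\mathbf{Var}[g_v]\big]\le M^{-5}.\tag{8}$$

Along a random path, the conditional means of $q$ form a martingale. Each query changes it by plus or minus the current linear coefficient of the queried variable, and hence by at least $\tau$ in magnitude. Martingale increments are orthogonal and $\|q\|_2\le1$, so the expected path length is at most $\tau^{-2}$. The leaves of depth $N$ therefore have total probability at most $\tau$, and they contribute at most $\tau$ to (8).

For the other leaves, take $p$ from Proposition 2 with $\beta=\tau$ and $\Delta=(\ln M)/k$. Its degree is at most $D=O(ak\log s)=O(aM)$. Let $e_v=\|g_v-q_v\|_2$. By (6) we have $\mathbf E_v[e_v]\le\tau$. At a leaf of depth less than $N$, the monotonicity of $g_v$ gives, for each free $i$,
$$\mathbf E|\partial_ip_v|\le\mathbf E|\partial_ig_v|+\tau=\widehat{g_v}(i)+\tau\le\widehat{q_v}(i)+e_v+\tau\le4\tau+e_v.$$
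Applying (4) to $p_v$, we obtain
$$\mathbf{Var}[g_v]\le2\,\mathbf{Var}[p_v]+2\tau^2\le2\big(4C_0D^4(4\tau+e_v)\big)^{2/3}+2\tau^2.$$
(If no variable is free, the variance is zero.) By concavity, the left side of (8) is at most
$$2(20C_0D^4\tau)^{2/3}+2\tau^2+\tau.$$
Since $D^4\tau=O(a^4M^{4-a})$ and $M\ge4$, this is at most $M^{-5}$ once $a$ is a large enough absolute constant. This proves (8).

Next we show that $\mathcal L$ captures most of the spectrum of $f$. Let $G(x)$ be the mean of $g$ over the leaf reached by $x$. Then $|G|\le1$, and (8) says that $\|g-G\|_2^2\le M^{-5}$. Let $\pi(S)$ be the probability that a random path queries every variable in $S$. The character $\chi_S$ has mean zero on any leaf that does not fix all of $S$, and each path has at most $N$ variables. Hence
$$|\hat G(S)|\le\pi(S),\qquad\sum_{|S|\le k}\pi(S)\le(N+1)^k.$$

At most $(N+1)^k/\theta$ sets of size at most $k$ have $\pi(S)\ge\theta$, and Step 2 misses each of them with probability at most $e^{-R\theta}$. So with probability at least $1-\delta/2$ they all belong to $\mathcal L$. Assume this happens, and let $\mathcal B$ be the family of sets of size at most $k$ outside $\mathcal L$. Then
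$$\sum_{S\in\mathcal B}\hat G(S)^2\le\theta\sum_{|S|\le k}\pi(S)\le M^{-5}.$$
For $|S|\le k$ we have $|\hat f(S)|=\rho^{-|S|}|\hat g(S)|\le M|\hat g(S)|$. Therefore
$$\sum_{S\in\mathcal B}\hat f(S)^2\le M^2\Big(2\|g-G\|_2^2+2\sum_{S\in\mathcal B}\hat G(S)^2\Big)\le4M^{-3}\le\epsilon/8.$$

Finally, $|\mathcal L|\le R(N+1)^k$, so Parseval's identity gives
$$\Pr[\mathrm{sgn}(h)\ne f]\le\|f-h\|_2^2\le\sum_{|S|>k}\hat f(S)^2+\sum_{S\in\mathcal B}\hat f(S)^2+|\mathcal L|\alpha^2\le\frac\epsilon2+\frac\epsilon8+\frac\epsilon4<\epsilon.\qquad\square$$

**Remarks:**

1. Greedy querying of influential variables is analyzed in [AA14] and [BLT20], and the last step in the proof of Theorem 3 follows that approach. Smoothing the target before measuring influences appears in [BLQT22] and [BLT22]. The latter paper also explores an implicitly defined tree one path at a time, using membership queries. Here (7) takes the place of those queries.

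2. Theorem 5 contains two earlier results on learning to constant accuracy. With $s=2^n$ and $k=O(\sqrt n)$, it gives the $n^{O(\sqrt n)}$ bound of Bshouty and Tamon [BT96] for all monotone functions. For monotone decision trees of size $s$ one may take $k=O(\sqrt{\log s})$, which gives a running time within the polynomial bound of [OS04].

3. The algorithm uses the examples only to estimate Fourier coefficients, so it is a statistical query algorithm. No such algorithm exists without monotonicity, since the parities have spectral norm 1 and exponential statistical query complexity [BFJ+94].

4. Theorem 4 falls short of polynomial time. We do not know whether the factor $\log\log s$ can be removed. By Theorem 5, for constant $\epsilon$ it would suffice to improve the bound on $\mathrm I(f)$ in part 1 of Theorem 1 to $O(\log s/\log\log s)$.
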